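\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of Strong Convexity for Total Sensitivity Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A weighted kernel can be fitted to a multivariable function by choosing the weights that make its reproducing kernel Hilbert space (RKHS) norm smallest. For their total sensitivity kernels (TSKs), Darges and Weidensager proved that the squared norm is a strongly convex function of the kernel parameters. We give a short proof of this theorem that does not decompose the function into components. Inside one fixed RKHS, changing a parameter amounts to applying an explicit self-adjoint operator with two eigenvalues. A geometric series then writes the Hessian as a sum of squares, and one test vector bounds it from below. The argument covers all nonconstant normalized kernels and gives an explicit modulus of convexity.
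\end{abstract}
\maketitle

\section{Introduction}

Suppose that a function $f$ of $d$ inputs is to be recovered by a kernel method from a small number of its values. The quality of the result depends on whether the kernel emphasizes the inputs that matter for $f$. These are rarely known in advance, so one would like to find them by solving an optimization problem that has at most one solution.

Weighted function spaces are the standard way to give the inputs unequal roles. They explain the success of quasi-Monte Carlo integration in high dimensions~\cite{SW98}, and they are closely related to the analysis of variance (ANOVA) kernels used in sensitivity analysis~\cite{DGRC13}. Building on both, Darges and Weidensager~\cite{DW26} introduced the total sensitivity kernels (TSKs)
\[
\kappa_{\bs\Sigma}(\bs x,\bs y)=\prod_{k=1}^d\big(1-\Sigma_k+\Sigma_k\kappa_k(x_k,y_k)\big),
\qquad \bs\Sigma\in(0,1)^d.
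\]
They select the factors $\bs\Sigma$ by minimizing $g(\bs\Sigma)=\|f\|_{\bs\Sigma}^2$, the squared norm of $f$ in the reproducing kernel Hilbert space (RKHS) of $\kappa_{\bs\Sigma}$. Their main theorem~\cite[Theorem~3.4]{DW26} states that $g$ is strongly convex.

The proof in~\cite{DW26}, which is the only one we know of, derives a global formula for $g$. It distinguishes whether or not the RKHS of $\kappa_k$ contains the constants, subtracts a suitable constant from $\kappa_k$, and checks that a kernel remains and that the constant is less than one. It then splits the multivariable RKHS into a direct sum of $2^d$ spaces that do not depend on $\bs\Sigma$. This expresses $g$ as a sum of $2^d$ rational functions, whose Hessians are computed and estimated.

Two older lines of work bear on the convexity of $g$. Learning a kernel from a convex set of kernels leads to a convex problem~\cite{MP05}, but $\kappa_{\bs\Sigma}$ is not affine in $\bs\Sigma$ when $d\geq2$. Closer to our setting is Ando's theorem that $(\bs A_1,\dots,\bs A_d)\mapsto \bs A_1^{-1}\otimes\dots\otimes \bs A_d^{-1}$ is convex on positive definite matrices~\cite[Theorem~5]{Ando79}; for two factors see also~\cite[Corollary~8.1]{Lieb73}. Hansen reproved it through second derivatives~\cite[Theorem~4.1]{Hansen06}, and resolvent expansions are an established tool for such calculations~\cite{AC23}. These results explain why $g$ should be convex, but they do not supply a positive lower bound on its Hessian. We borrow the method of expanding an inverse to second order, and use none of the results.

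Our proof is local. We fix $\bs\Sigma$ and work in the RKHS of $\kappa_{\bs\Sigma}$ itself, whose univariate factors always contain the constants. There, differentiating the kernel with respect to $\Sigma_k$ is the same as applying the operator
\[
B_ku=\frac{u-\langle u,1\rangle 1}{\Sigma_k}
\]
in the $k$th variable. The Hessian of $g$ turns out to be a sum of squares built from the functions $B_kf$, and it remains only to keep one eigenvalue of $B_k$ away from zero. The case distinction, the modified kernels, and the $2^d$ component spaces are not needed. That the spaces agree as sets for all $\bs\Sigma$, a separate proposition in~\cite{DW26}, follows along the way.

\subsubsection*{Structure of this work}
Section~\ref{sec:background} fixes notation and recalls three textbook facts about kernels. Section~\ref{sec:main} contains the proof, which consists of Lemma~\ref{lem:B} and Theorem~\ref{thm:convexity}, and then compares the resulting bound with that of~\cite{DW26}. Section~\ref{sec:data} uses the finite-data objective to show why the product structure of the domain has to enter.

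\section{Background}\label{sec:background}
Our notation follows~\cite{DW26}. Vectors and matrices are set in boldface, $[d]\coloneqq\{1,\dots,d\}$, and $|\bs h|$ is the Euclidean norm of $\bs h\in\R^d$. Each input ranges over a set $\D$ with at least two points. (This is also assumed in the proof in~\cite{DW26}; on a single point, $g$ is constant.) We write $\|f\|_\infty\coloneqq\sup_{\bs x\in\D^d}|f(\bs x)|$. Scalars may be real or complex, and inner products are linear in the first argument. Inequalities between self-adjoint operators refer to their quadratic forms.

\subsection{Reproducing Kernel Hilbert Spaces}
By a kernel we mean a Hermitian positive semidefinite function $K(x,y)$. Its RKHS is the unique Hilbert space $\mc H$ of functions that contains each $K(\cdot,y)$ and satisfies $u(y)=\langle u,K(\cdot,y)\rangle$ for all $u\in\mc H$. We call $K$ \emph{normalized} if $K(x,x)=1$ for all $x$. In that case each $K(\cdot,y)$ is a unit vector, so $|K(x,y)|\leq1$ and $|u(y)|\leq\|u\|$. We need the following classical facts.

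\begin{enumerate}
\item[(K1)] \emph{Sums}~\cite[Part~I.6]{Aronszajn50}. If $K,K'$ have RKHSs $\mc H,\mc H'$, then the RKHS of $K+K'$ consists of the sums $u+u'$ with $u\in\mc H$ and $u'\in\mc H'$. The squared norm is the minimum of $\|u\|_{\mc H}^2+\|u'\|_{\mc H'}^2$ over such representations.
\item[(K2)] \emph{Products}~\cite[Part~I.8]{Aronszajn50}. If $K_k$ has RKHS $\mc G_k$ for $k\in[d]$, then the RKHS of $\prod_kK_k(x_k,y_k)$ is the Hilbert tensor product $\mc G_1\otimes\dots\otimes\mc G_d$, where $u_1\otimes\dots\otimes u_d$ is the function $\prod_ku_k(x_k)$.
\item[(K3)] \emph{Change of inner product.} Let $A$ be a bounded positive operator with bounded inverse on the RKHS $\mc H$ of $K$. If $AK(\cdot,y)=K'(\cdot,y)$ for all $y$, then the RKHS of $K'$ is $\mc H$ with the inner product $\langle A^{-1}u,v\rangle$.
\end{enumerate}
To verify (K3), note that the new inner product gives an equivalent norm and that $\langle A^{-1}u,AK(\cdot,y)\rangle=u(y)$.

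\section{Convexity theory of total sensitivity kernels}\label{sec:main}
In this section we recall the family of kernels from~\cite{DW26} and prove the strong convexity theorem.

\begin{definition}\label{def:tsk}
Given kernels $\kappa_1,\dots,\kappa_d$ on $\D$ and factors $\bs\Sigma\in(0,1)^d$, the associated TSK is
\[
\kappa_{\bs\Sigma}(\bs x,\bs y)\coloneqq\prod_{k=1}^d\big(1+\Sigma_k(\kappa_k(x_k,y_k)-1)\big),\qquad \bs x,\bs y\in\D^d.
\]
We write $\mc H_{\bs\Sigma}$, $\langle\cdot,\cdot\rangle_{\bs\Sigma}$, and $\|\cdot\|_{\bs\Sigma}$ for its RKHS, inner product, and norm.
\end{definition}

From now on, each $\kappa_k$ is normalized and not identically $1$. This includes the normalized, strictly positive definite kernels of~\cite[Theorem~3.4]{DW26}. Choose $a_k,b_k\in\D$ with $\kappa_k(a_k,b_k)\neq1$. Since $|\kappa_k|\leq1$,
\begin{equation}\label{eq:delta}
\delta\coloneqq\min_{k\in[d]}\frac{1-\re\kappa_k(a_k,b_k)}{2}\in(0,1].
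\end{equation}

\subsection{RKHS properties}
The derivative of the $k$th factor of a TSK with respect to $\Sigma_k$ is $\kappa_k-1$. The following lemma represents this derivative by an operator.

\begin{lemma}\label{lem:B}
Let $\Sigma_k\in(0,1)$ and let $\mc G_k$ be the RKHS of $K_k\coloneqq1+\Sigma_k(\kappa_k-1)$. There is a bounded self-adjoint operator $B_k$ on $\mc G_k$ such that
\[
B_kK_k(\cdot,y)=\kappa_k(\cdot,y)-1\quad\text{for all }y\in\D,
\qquad\text{and}\qquad B_k^2\geq\delta^2I.
\]
\end{lemma}

\begin{proof}
Since $K_k=(1-\Sigma_k)+\Sigma_k\kappa_k$, the constant function $1$ lies in $\mc G_k$ by (K1). Define
\[
B_ku\coloneqq\frac{u-\langle u,1\rangle1}{\Sigma_k}.
\]
The first claim follows from $\langle K_k(\cdot,y),1\rangle=1$.

The operator $B_k$ multiplies functions orthogonal to $1$ by $1/\Sigma_k>\delta$, and multiplies $1$ by a smaller real number $\lambda_k$. We test it on $w\coloneqq\frac12\big(K_k(\cdot,a_k)+K_k(\cdot,b_k)\big)$. By the first claim and the reproducing property,
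\[
\lambda_k\|w\|^2\leq\langle B_kw,w\rangle
=\frac14\sum_{x,y\in\{a_k,b_k\}}\big(\kappa_k(x,y)-1\big)
=\frac{\re\kappa_k(a_k,b_k)-1}{2}\leq-\delta.
\]
As an average of unit vectors, $w$ has norm at most $1$, so $\lambda_k\leq-\delta$. Both eigenvalues of $B_k$ thus have absolute value at least $\delta$.
\end{proof}

\subsection{Optimal TSK factors}
We can now prove the theorem of Darges and Weidensager, with an explicit constant.

\begin{theorem}\label{thm:convexity}
Let $\kappa_1,\dots,\kappa_d$ be normalized kernels, none identically $1$. As a set, $\mc H_{\bs\Sigma}$ is the same for all $\bs\Sigma\in(0,1)^d$. For every $f\neq0$ in this set, $g(\bs\Sigma)\coloneqq\|f\|_{\bs\Sigma}^2$ is smooth and strongly convex on $(0,1)^d$. More precisely, with $\delta$ from~\eqref{eq:delta},
\begin{equation}\label{eq:bound}
\nabla^2g(\bs\Sigma)\geq\delta^2g(\bs\Sigma)\,\bs I\geq\delta^2\|f\|_\infty^2\,\bs I
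\qquad\text{for all }\bs\Sigma\in(0,1)^d.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bs\Sigma$. By (K2), $\mc H_{\bs\Sigma}=\mc G_1\otimes\dots\otimes\mc G_d$. Let $B_k$ from Lemma~\ref{lem:B} act on the $k$th factor of this product. Then $B_1,\dots,B_d$ are commuting self-adjoint operators on $\mc H_{\bs\Sigma}$ with $B_k^2\geq\delta^2I$.

\medskip\noindent\textbf{The norm at nearby factors:}\\
For small $\bs h\in\R^d$, the operator $A_{\bs h}\coloneqq\prod_k(I+h_kB_k)$ is positive and invertible, and by Lemma~\ref{lem:B} it maps $\kappa_{\bs\Sigma}(\cdot,\bs y)$ to $\kappa_{\bs\Sigma+\bs h}(\cdot,\bs y)$. By (K3), $\mc H_{\bs\Sigma+\bs h}=\mc H_{\bs\Sigma}$ as sets, which proves the first claim because $(0,1)^d$ is connected. Also by (K3),
\begin{equation}\label{eq:local}
g(\bs\Sigma+\bs h)=\langle A_{\bs h}^{-1}f,f\rangle_{\bs\Sigma}
=\Big\langle\prod_{k=1}^d\big(I-h_kB_k+h_k^2B_k^2-\cdots\big)f,\,f\Big\rangle_{\bs\Sigma}.
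\end{equation}
This is a convergent power series for small $\bs h$, so $g$ is smooth.

\medskip\noindent\textbf{The quadratic term:}\\
The part of degree two in the product in~\eqref{eq:local} is
$\sum_{j\leq k}h_jh_kB_jB_k=\frac12\big(\sum_kh_kB_k\big)^2+\frac12\sum_kh_k^2B_k^2$.
Hence, for all $\bs h\in\R^d$,
\begin{equation}\label{eq:hessian}
\bs h^\top\nabla^2g(\bs\Sigma)\bs h
=\Big\|\sum_{k=1}^dh_kB_kf\Big\|_{\bs\Sigma}^2+\sum_{k=1}^dh_k^2\|B_kf\|_{\bs\Sigma}^2
\geq\delta^2\|f\|_{\bs\Sigma}^2\,|\bs h|^2.
\end{equation}
Finally, $\|f\|_{\bs\Sigma}\geq\|f\|_\infty>0$ because $\kappa_{\bs\Sigma}$ is normalized.
\end{proof}

In particular, $g$ has at most one minimizer in $(0,1)^d$. The proof is now complete, and the rest of this work is commentary.

\subsection{Interpretation of the bound}
No kernel $\kappa_k\equiv1$ can be allowed in Theorem~\ref{thm:convexity}, since $g$ would then not depend on $\Sigma_k$. Among normalized kernels, the hypothesis is therefore necessary as well as sufficient.

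The constant $\delta$ needs only one value of each kernel, but~\eqref{eq:hessian} also recovers the modulus found in the course of the proof in~\cite{DW26}. Let $r_k$ be the squared norm of $1$ in the RKHS of $\kappa_k$, with $r_k=\infty$ if $1$ does not belong to it. As in~\cite{DW26}, put $C_k\coloneqq1-1/r_k$ and $\widehat C\coloneqq\min_kC_k$. The norm formula in (K1) gives
\[
\|1\|_{\mc G_k}^2=\frac{1}{1-\Sigma_k+\Sigma_k/r_k}=\frac1{1-C_k\Sigma_k},
\qquad\text{so}\qquad
\lambda_k=\frac{1-\|1\|_{\mc G_k}^2}{\Sigma_k}=-\frac{C_k}{1-C_k\Sigma_k}\leq-C_k.
\]
Thus~\eqref{eq:bound} holds with $\widehat C$ in place of $\delta$. The modulus in~\cite{DW26} is $\widehat C^2\beta_{\bs u}$, where $\beta_{\bs u}$ is the squared norm of one component of $f$ and satisfies $\beta_{\bs u}\leq g(\bs\Sigma)$. So the shorter argument loses nothing quantitatively.

The square that we discarded in~\eqref{eq:hessian} has a use as well. The linear term of~\eqref{eq:local} is $\bs h^\top\nabla g=-\langle\sum_kh_kB_kf,f\rangle_{\bs\Sigma}$, so by the Cauchy--Schwarz inequality this square is at least $(\bs h^\top\nabla g)^2/g$. It follows that
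\[
\nabla^2\log g=\frac{\nabla^2g}{g}-\frac{\nabla g\,\nabla g^\top}{g^2}\geq\delta^2\bs I.
\]
Hence $\log g$ is strongly convex too, with a modulus that does not depend on $f$.

\section{Weight learning: finite data}\label{sec:data}
Let the $\kappa_k$ be strictly positive definite, and let $\bs f$ hold the values of $f$ at distinct points $\bs x^1,\dots,\bs x^M$. The algorithm of~\cite{DW26} replaces $g$ by
\[
g_M(\bs\Sigma)=\bs f^*\bs K_{\bs\Sigma}^{-1}\bs f,\qquad
\bs K_{\bs\Sigma}=\big(\kappa_{\bs\Sigma}(\bs x^i,\bs x^j)\big)_{i,j=1}^M.
\]
This is the squared norm of $\bs f$ for the restriction of $\kappa_{\bs\Sigma}$ to the sample. Our proof never uses that the inputs range over the same set. Consequently, $g_M$ is strongly convex if $\bs f\neq\bs0$ and the sample is a Cartesian grid with at least two values of each input.

For other samples (K2) is unavailable, and convexity can fail. Take $d=M=2$ and $\kappa_1(x,y)=\kappa_2(x,y)=2^{-(x-y)^2}$, with points $(0,0)$, $(1,1)$ and values $\bs f=(1,-1)^\top$. The off-diagonal entry of $\bs K_{\bs\Sigma}$ is $\rho=(1-\Sigma_1/2)(1-\Sigma_2/2)$, and $\bs K_{\bs\Sigma}\bs f=(1-\rho)\bs f$. Therefore
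\[
g_2\big(\tfrac12+t,\tfrac12-t\big)=\frac{2}{1-\rho}=\frac{32}{7+4t^2},\qquad |t|<\tfrac12,
\]
which has a strict maximum at $t=0$. Any proof of Theorem~\ref{thm:convexity} must thus use the shape of the domain, and not only the formula for the kernel.

\section{Conclusion and outlook}
Strong convexity of the TSK objective comes from two observations made in a single RKHS. The factors act through commuting operators, which makes the Hessian a sum of squares. Each of these operators has two eigenvalues, and both stay away from zero.

The first observation uses only that the kernel is a product of univariate kernels, each depending affinely on its own parameter. It may therefore be useful for other weighted product kernels. It does not apply to scattered samples. Whether $g_M$ is convex with high probability for large random samples, as suggested in~\cite{DW26}, is not decided by the two-point example above.

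\begin{thebibliography}{9}

\bibitem{AC23}
M.~Aizenman and G.~Cipolloni.
Ruminations on matrix convexity and the strong subadditivity of quantum entropy.
\emph{Lett. Math. Phys.}, 113:18, 2023.

\bibitem{Ando79}
T.~Ando.
Concavity of certain maps on positive definite matrices and applications to Hadamard products.
\emph{Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem{Aronszajn50}
N.~Aronszajn.
Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{DW26}
J.~E. Darges and L.~Weidensager.
A weighted kernel method for approximation that adapts to learned multivariable structure.
arXiv:2609.16606, 2026.

\bibitem{DGRC13}
N.~Durrande, D.~Ginsbourger, O.~Roustant, and L.~Carraro.
ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis.
\emph{J. Multivariate Anal.}, 115:57--67, 2013.

\bibitem{Hansen06}
F.~Hansen.
Extensions of Lieb's concavity theorem.
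\emph{J. Stat. Phys.}, 124:87--101, 2006. Numbering as in arXiv:math-ph/0511090.

\bibitem{Lieb73}
E.~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\emph{Adv. Math.}, 11:267--288, 1973.

\bibitem{MP05}
C.~A. Micchelli and M.~Pontil.
Learning the kernel function via regularization.
\emph{J. Mach. Learn. Res.}, 6:1099--1125, 2005.

\bibitem{SW98}
I.~H. Sloan and H.~Wo\'zniakowski.
When are quasi-Monte Carlo algorithms efficient for high dimensional integrals?
\emph{J. Complexity}, 14:1--33, 1998.

\end{thebibliography}

\end{document}
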